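# Stable Tameness of Symmetries in Rank-1 Modal Logics and in GL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutations of literals are the simplest invertible substitutions of a modal logic, that is, automorphisms of its free algebras. We study how the remaining ones are generated. A *guarded phase shift* replaces an atom $p$ by $p\oplus f$, where $f$ is a modal formula without $p$. We prove that in every rank-1 modal logic, including **K** and graded, probabilistic and monotone modal logic, each invertible substitution on $n$ atoms is a product of guarded phase shifts on $n+1$ atoms. The same holds for **KT** and, with finitely many spare atoms, for **GL**. In **K** the spare atom is necessary, and the modal depth of the guards cannot be bounded. If the universal modality or the hybrid operator $@$ is added to **K**, the statement fails for every number of spare atoms.

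## 1 Symmetries beyond Permutations of Literals

Two objects are often interchangeable only under a condition. Two drivers can trade shifts on those days when no reachable destination requires a special licence. A description of their timetable may have no symmetry that exchanges the drivers outright, although it has one that exchanges them wherever a modal formula holds.

Theorem provers usually work with unconditional symmetries. In propositional logic, permutations of literals serve as inference rules [12] and as a source of constraints that prune the search [11]. Areces, Hoffmann and Orbe [1] carried these permutations over to modal logics. They proved that symmetries preserve entailment and reduced their detection to graph automorphism. Such symmetries were later used for blocking in tableaux [2]. The article [1] ends by proposing the study of permutations in which modal literals also take part.

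If a transformation of this kind is to be reversible and to commute with the connectives, it must be an *invertible substitution*. Equivalently, it is an automorphism of the free algebra of the logic. At modal depth zero these are just the permutations of the $2^n$ truth assignments (see [18]). At greater depth the image of $p$ may contain $p$ under modal operators, and invertibility can no longer be read off the syntax. To our knowledge, no generating set for these groups has been published, even for **K**.

The corresponding question is classical in algebra. An automorphism of a free algebra is *tame* if it is a product of elementary ones, each of which modifies one generator by a term in the others. It is *stably tame* if it becomes tame after adding generators that it leaves fixed. Automorphisms of finitely generated free groups are tame [13]. Nagata's automorphism of $\mathbb C[x,y,z]$ is not tame [16], but it is stably tame [17].

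In this paper we answer both questions for the basic modal logic, and the stable one for many other logics. The elementary automorphisms are the guarded phase shifts $p\mapsto p\oplus f$, with $p$ not occurring in $f$.

- In every rank-1 logic, and in **KT**, all invertible substitutions become tame with **one** spare atom (Theorem 1 and Corollary 1).
- In the logic of frames with at most $k$ successors per point, three types of generator suffice if spare atoms are freely available (Theorem 2).
- In **GL** and its Kripke complete extensions, all invertible substitutions are stably tame (Theorem 3).
- In **K** the spare atom is necessary for every $n\geq1$, and there is no generating set of bounded modal depth (Theorem 4).
- In **K** with the universal modality, and in the hybrid logic $\mathcal H(@)$, stable tameness fails (Theorem 5).

The closest earlier work is in symbolic dynamics. When each point has exactly one successor, invertible substitutions are automorphisms of a one-sided full shift. Boyle, Franks and Kitchens [9], building on the amalgamations of Williams [20], factored these into automorphisms of finite order. See also [3, 8], and [4] for amalgamations of tree shifts. Propositions 6 and 7 below adapt that method to arbitrary kinds of branching. The resulting factors are not elementary, because they read the atoms that they modify. Our main step is to remove this self-reference, one layer at a time, by means of a spare atom whose values are arbitrary and must be restored. Computing with such borrowed registers is a familiar technique [5, 6], and Salo [14] uses related manipulations of controlled permutations for two-sided cellular automata.

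Section 2 fixes the semantics. Section 3 introduces invertible substitutions and the use of the spare atom. Section 4 represents substitutions by layered automata, and Section 5 proves the main theorem. Section 6 treats provability logic and Section 7 contains the negative results. Section 8 lists open problems.

## 2 Modal Logics and Coalgebraic Models

We refer to [7] for Kripke semantics and bisimulations. To handle many logics at once we use coalgebraic models. A reader interested only in **K** can take $TW$ to be the power set of $W$, and $Th$ to be direct image under $h$.

**Definition 1 (Modal formula).** Fix a functor $T$ on sets, with $TW\ne\emptyset$ for $W\neq\emptyset$, and a set of modal operators. Each operator $\heartsuit$ has a finite arity $m$ and a meaning $\|\heartsuit\|\subseteq T(2^m)$, where $2=\{0,1\}$. Formulas are built from an infinite set of atoms by Boolean connectives and modal operators. We write $\oplus$ for exclusive or.

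Throughout, $X$ is a finite set of atoms and $A=2^X$ is the set of *labels* over $X$. For $a\in A$, let $\chi_a$ be the conjunction of literals that describes $a$.

**Definition 2 (Semantics).** A *frame* is a set $W$ with a map $\gamma:W\to TW$. A *model* is a frame with a *labelling* $x:W\to A$. Atoms are evaluated by $x$, and Boolean connectives as usual. We put
$$x,w\models\heartsuit(\varphi_1,\dots,\varphi_m)\quad\text{iff}\quad Th(\gamma(w))\in\|\heartsuit\|,$$
where $h:W\to2^m$ gives the truth values of $\varphi_1,\dots,\varphi_m$.

A class of frames determines a logic, with local entailment $\models$ and equivalence $\equiv$. A *rank-1 logic* is one determined by the class of all frames for some $T$.

**Example 1.** The power set functor, with $\|\Diamond\|=\{S\subseteq2\mid 1\in S\}$, gives **K**. Nonempty subsets give **KD**, and subsets of size at most $k$ give $\mathbf{KAlt}_k$. Products of these functors give multimodal logics. Multisets, probability distributions and upward closed families of sets give graded, probabilistic and monotone modal logic.

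The name comes from a theorem of Schröder and Pattinson [15]. Consider a logic axiomatized, over propositional logic and replacement of equivalents, by schemes in which every variable lies under exactly one modal operator. They prove that it is sound and complete for the class of all frames of a suitable functor.

We will use one standard fact, which follows by induction on formulas. If $i:W\to W'$ is a map between models that preserves labels and satisfies $\gamma'\circ i=Ti\circ\gamma$, then $w$ and $i(w)$ satisfy the same formulas.

## 3 Invertible Substitutions

In this section the class of frames is arbitrary.

**Definition 3 (Invertible substitution).** A *substitution over $X$* assigns to each $p\in X$ a formula $\sigma(p)$ over $X$. It transforms a labelling $x$ into the labelling $\sigma x$ that makes $p$ true at $w$ iff $x,w\models\sigma(p)$. We identify substitutions that act alike on all frames of the class, and we compose them as maps on labellings. A substitution is *invertible* if it has a two-sided inverse that is also a substitution over $X$.

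A substitution over $X$ is also one over any larger set, fixing the additional atoms. By induction, $x,w\models\sigma(\varphi)$ iff $\sigma x,w\models\varphi$. Thus the invertible substitutions over $X$ correspond exactly to the automorphisms of the algebra of formulas over $X$ modulo $\equiv$. They retain the property established for permutations of literals in [1].

**Proposition 1.** *If $\sigma$ is invertible and $\sigma(\varphi)\equiv\varphi$, then $\varphi\models\psi$ iff $\varphi\models\sigma(\psi)$.*

*Proof.* Since $\sigma$ permutes the labellings of each frame, $\varphi\models\psi$ iff $\sigma(\varphi)\models\sigma(\psi)$. ∎

**Definition 4 (Guarded phase shift).** If $p$ does not occur in $f$, the *guarded phase shift* $e(p,f)$ sends $p$ to $p\oplus f$ and fixes all other atoms. A substitution is *tame over $Y$* if it is a product of guarded phase shifts over $Y$. It is *stably tame* if it is tame over some finite set of atoms.

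Each guarded phase shift is its own inverse, so the substitutions that are tame over $Y$ form a group.

**Example 2.** No nontrivial consistent permutation of the literals of
$$(p\vee r)\wedge(\neg p\vee\neg r)\wedge(p\vee\Box q)$$
is a symmetry in the sense of [1]. However, the formula is preserved up to equivalence by exchanging $p$ and $r$ wherever $\Box q$ holds. This substitution is $e(p,r\wedge\Box q)\,e(r,p\wedge\Box q)\,e(p,r\wedge\Box q)$.

We now turn to guards that may mention the atoms being changed.

**Definition 5 (Exchange and stability).** Fix distinct $a,b\in A$. For any formula $f$, the substitution $\mathrm{ex}(f)$ exchanges the $X$-labels $a$ and $b$ at the points that satisfy $f$, and changes nothing else.

A formula $g$ is *stable under $f$* if $g\models f$ and, in every model, exchanging $a$ and $b$ at an arbitrary set of points satisfying $f$ leaves the truth set of $g$ unchanged.

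If $g$ is stable under $f$, it is also stable under itself. The second part of the next proposition can therefore be iterated.

**Proposition 2.** *Let $X\subseteq Y$ and $z\notin Y$.*

1. *$\mathrm{ex}(z)$ is tame over $X\cup\{z\}$.*
2. *Let $f$ and $g$ be formulas over $Y$, both stable under $f$. If $\mathrm{ex}(f\wedge z)$ is tame over $Y\cup\{z\}$, then so are $\mathrm{ex}(g\wedge z)$ and $\mathrm{ex}(g)$.*

*Proof.* (1) Transposing two truth assignments that differ in one atom is a guarded phase shift. The Boolean cube is connected, so these transpositions generate all permutations of truth assignments.

(2) Let $\alpha=\mathrm{ex}(f\wedge z)$ and $\beta=e(z,g\wedge\chi_a)$. Neither changes the truth set of $f$ or of $g$. A word in $\alpha$ and $\beta$ can therefore be evaluated at each point separately.

At a point where $g$ fails, $\beta$ and $\alpha^2$ do nothing, so $\beta\alpha\beta\alpha\beta$ does nothing. At a point where $g$ holds, consider the pair formed by the $X$-label and the value of $z$. Here $\alpha$ transposes $(a,1)$ with $(b,1)$, and $\beta$ transposes $(a,0)$ with $(a,1)$. Hence $(\alpha\beta)^3$ does nothing and $\beta\alpha\beta\alpha\beta$ acts as $\alpha$. It follows that
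$$\mathrm{ex}(g\wedge z)=\beta\alpha\beta\alpha\beta .$$
Conjugating by $e(z,\top)$ gives $\mathrm{ex}(g\wedge\neg z)$. The product of these two exchanges is $\mathrm{ex}(g)$. ∎

**Example 3.** The substitution $p\mapsto p\oplus(q\wedge\Diamond(p\wedge\neg q))$ is not a guarded phase shift. It equals $\mathrm{ex}(g)$, where $g=\Diamond(p\wedge\neg q)$ and $a,b$ are the two labels over $\{p,q\}$ that make $q$ true. Since $g$ is stable under $\top$, the substitution is tame over $\{p,q,z\}$.

Our task is to reduce an arbitrary invertible substitution to exchanges whose guards can be reached from $\top$ by a chain of such steps.

## 4 Layered Automata

In this section and the next we work in a rank-1 logic. The chains of guards will come from finite automata.

Let $Q$ be a finite nonempty set. A subset of $TQ$ is *definable* if it is a Boolean combination of sets $\{S\mid Th(S)\in\|\heartsuit\|\}$, with $h:Q\to2^m$. A map from $TQ$ to a finite set is definable if its fibres are. Any function of finitely many definable maps is again definable.

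For an equivalence relation $E$ on $Q$, we write $q\sim_Eq'$ for related elements, and extend this pointwise to maps into $Q$. For $S,S'\in TQ$, we write $S\sim_ES'$ if they have the same image in $T(Q/E)$. A map on $TQ$, or a subset of $TQ$, is *$E$-invariant* if it does not distinguish such $S$ and $S'$. By functoriality, $r\sim_Er'$ implies $Tr(S)\sim_ETr'(S)$ for all $S$. Also, invariance for $E$ implies invariance for every smaller equivalence relation.

**Definition 6 (Layered automaton).** An *automaton* on $Q$ is a definable map $\delta$ that assigns to each $S\in TQ$ a function $\delta_S:A\to Q$. A *run* on a labelling $x$ is a map $r:W\to Q$ such that, for all $w$,
$$r(w)=\delta_{S_w}(x(w)),\qquad\text{where } S_w=Tr(\gamma(w)).$$

A *chain* is a sequence of equivalence relations $E_0\subseteq\dots\subseteq E_k$ on $Q$, where $E_0$ is equality and $E_k=Q\times Q$. We abbreviate $\sim_{E_i}$ to $\sim_i$. The chain is a *layering* of $\delta$ if
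$$S\sim_{i+1}S'\quad\text{implies}\quad\delta_S\sim_i\delta_{S'}\qquad(0\le i<k).$$
An automaton is *layered* if it has a layering.

Inserting further relations into a layering, including repetitions, gives another layering, as long as the result is a chain.

**Proposition 3.** *Let $\delta$ have a layering $E_0,\dots,E_k$.*

1. *Every labelling has exactly one run. For each definable $U\subseteq TQ$ there is a formula over $X$ that expresses $S_w\in U$ in all models.*
2. *Let $r,r'$ be the runs on two labellings $x,x'$ of a frame, and let $S_w=Tr(\gamma(w))$. If $\delta_{S_w}(x'(w))\sim_ir(w)$ for all $w$, then $r'\sim_ir$.*

*Proof.* (1) For any $r:W\to Q$, put $\Phi(r)(w)=\delta_{Tr(\gamma(w))}(x(w))$. If $r\sim_{i+1}r'$, then $\Phi(r)\sim_i\Phi(r')$. Hence $\Phi^k$ is constant, and its value is the unique fixed point of $\Phi$.

If the fibres of $r$ are expressed by formulas, then so is $Tr(\gamma(w))\in U$ for every definable $U$. The fibres of $\Phi(r)$ are then also expressed by formulas. Start with a constant map and apply this observation $k$ times.

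(2) We have $r'\sim_kr$. Suppose that $r'\sim_{j+1}r$ with $j\ge i$, and put $S'_w=Tr'(\gamma(w))$. Then
$$r'(w)=\delta_{S'_w}(x'(w))\sim_j\delta_{S_w}(x'(w))\sim_ir(w).$$
So $r'\sim_jr$, and the result follows by downward induction on $j$. ∎

**Definition 7 (Relabelling).** Let $\delta$ be layered, and let $\pi$ be a definable map that assigns to each $S\in TQ$ a permutation $\pi_S$ of $A$. The *relabelling* $[\delta,\pi]$ replaces $x(w)$ by $\pi_{S_w}(x(w))$, where $S_w$ is computed from the run of $\delta$ on $x$. The automaton $\delta^\pi$ is given by $\delta^\pi_S=\delta_S\circ\pi_S^{-1}$.

By Proposition 3, a relabelling is a substitution over $X$. The run of $\delta$ on $x$ is also a run of $\delta^\pi$ on the new labelling. So whenever $\delta^\pi$ is layered,
$$[\delta^\pi,\rho]\circ[\delta,\pi]=[\delta,\rho\pi].\tag{1}$$

**Proposition 4.** *Every invertible substitution over $X$ has the form $[\delta,\pi]$, where both $\delta$ and $\delta^\pi$ are layered.*

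*Proof.* Let $\sigma$ have inverse $\tau$. Let $\Sigma$ and $\Sigma'$ be the closures under subformulas of $X\cup\sigma(X)$ and $X\cup\tau(X)$, respectively. Given a labelling $x$, put $y=\sigma x$. The *state* of a point consists of the truth values of $\Sigma$ under $x$ and of $\Sigma'$ under $y$. Let $Q$ be the finite set of states that occur in some model.

A state can be read in two ways. It gives the truth values of $\Theta=\Sigma\cup\sigma(\Sigma')$ under $x$, and it gives the truth values of $\Theta'=\tau(\Sigma)\cup\Sigma'$ under $y$. Either reading determines it. Both $\Theta$ and $\Theta'$ are closed under subformulas.

For $S\in TQ$ and $a\in A$, define a truth assignment $\delta_S(a)$ on $\Theta$ as follows. Atoms are evaluated by $a$, and Boolean connectives as usual. A formula $\heartsuit(\psi_1,\dots,\psi_m)$ is true iff $Th(S)\in\|\heartsuit\|$, where $h:Q\to2^m$ reads off the values of the $\psi_j$. In every model, the state map $r$ then satisfies $r(w)=\delta_{S_w}(x(w))$.

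**Claim.** *Every pair $(S,a)$ occurs as $(S_w,x(w))$ in some model.*

Take a disjoint union of models in which all states occur, and choose a point $s(q)$ of each state $q$. Add a new point $w$ with label $a$ and $\gamma(w)=Ts(S)$, viewing $s$ as a map into the enlarged domain. The old points keep their states. So $r\circ s$ is the identity and $S_w=S$, which proves the claim.

In particular $\delta_S(a)\in Q$, and $\delta$ is an automaton. Choose $k$ greater than all modal depths in $\Theta$. Let $E_i$ be agreement on the formulas of $\Theta$ of depth less than $k-i$. This is a layering of $\delta$, since the arguments of a modal operator have smaller depth than the formula itself.

The same construction for $\Theta'$ gives a layered automaton $\delta'$ on $Q$ whose run on $y$ is the state map. Let $\pi_S(a)$ be the $y$-label recorded in $\delta_S(a)$. By the claim, $\delta_S=\delta'_S\circ\pi_S$. The map $\delta_S$ is injective because a state records its $x$-label. Hence $\pi_S$ is a permutation, $\delta'=\delta^\pi$ and $\sigma=[\delta,\pi]$. ∎

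The two layerings obtained here can be quite different. To compare them we use the join $E\vee E'$, the least equivalence relation containing $E$ and $E'$.

**Proposition 5.** *A map on $TQ$ that is $E$-invariant and $E'$-invariant is $(E\vee E')$-invariant.*

*Proof.* Let $F$ be the map and let $G=E\vee E'$. Let $g:Q\to Q$ send each element to a fixed representative of its $G$-class. We can pass from the identity to $g$ through maps $g_0,\dots,g_m$, changing one value at a time along $E$ or along $E'$. At each step $Tg_j(S)$ and $Tg_{j+1}(S)$ are related by $\sim_E$ or by $\sim_{E'}$. Hence $F(S)=F(Tg(S))$. Since $g$ factors through $Q/G$, the right side depends only on the image of $S$ in $T(Q/G)$. ∎

## 5 Symmetry Decomposition

Call two automata on $Q$ *parallel* if, for every $S$, they send the same number of labels to each state. This holds iff one has the form $\delta^\pi$ where $\delta$ is the other. Indeed, $\pi_S$ can be chosen as a function of their two values at $S$, and is then definable.

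**Proposition 6.** *Any two parallel layered automata are connected by a finite sequence of parallel automata in which consecutive members have a common layering.*

*Proof.* Let $\delta$ and $\delta'$ be the automata. For an equivalence relation $G$, let $\mu^G(S)$ record how many labels $\delta_S$ sends into each $G$-class. Using $\delta'$ gives the same map $\mu^G$. Call a chain $G_0,\dots,G_l$ *admissible* if $\mu^{G_i}$ is $G_{i+1}$-invariant for each $i<l$.

**Claim.** *Every admissible chain is a layering of some automaton parallel to $\delta$.*

Since the partitions are nested, we can order $Q$ linearly so that all classes of all the $G_i$ are intervals. Order $A$ arbitrarily. Let $\varepsilon_S:A\to Q$ be the unique nondecreasing map with the same fibre sizes as $\delta_S$. It is a function of $\delta_S$, so $\varepsilon$ is definable. Modulo $G_i$, it is the unique nondecreasing map $A\to Q/G_i$ with fibre sizes $\mu^{G_i}(S)$. Thus $S\sim_{G_{i+1}}S'$ implies $\varepsilon_S\sim_{G_i}\varepsilon_{S'}$, which proves the claim.

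Take layerings $E_0,\dots,E_k$ of $\delta$ and $E'_0,\dots,E'_k$ of $\delta'$, padded to the same length. Put $E_{k+1}=E'_{k+1}=Q\times Q$ and $G_{i,j}=E_i\vee E'_j$. For $i,j\leq k$, the map $\mu^{G_{i,j}}$ is a function of $\mu^{E_i}$, so it is $E_{i+1}$-invariant. Likewise it is $E'_{j+1}$-invariant. By Proposition 5 it is $G_{i+1,j+1}$-invariant. Consequently every path from $(0,0)$ to $(k,k)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$ gives an admissible chain.

Let $P_0$ be the path along the boundary through $(k,0)$, and $P_m$ the one through $(0,k)$. They give layerings of $\delta$ and $\delta'$, respectively. Connect them by paths $P_0,\dots,P_m$ without diagonal steps, so that $P_{j-1}$ and $P_j$ differ by passing on opposite sides of one unit square. Apply the claim to the path that takes the diagonal of this square, obtaining an automaton $\varepsilon^j$. Both $P_{j-1}$ and $P_j$ arise from that path by inserting one relation, so both are layerings of $\varepsilon^j$. The required sequence is $\delta,\varepsilon^1,\dots,\varepsilon^m,\delta'$. ∎

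**Definition 8 (Simple relabelling).** A relabelling $[\delta,\rho]$ is *simple* if there is a member $E_j$ of a layering of $\delta$ such that $\rho$ is $E_j$-invariant and $\delta_S\circ\rho_S\sim_j\delta_S$ for all $S$.

**Proposition 7.** *If $\delta$ and $\delta^\pi$ have a common layering, then $[\delta,\pi]$ is a product of simple relabellings.*

*Proof.* Write $\delta'=\delta^\pi$, and let $E_0,\dots,E_k$ be the layering. We prove the statement under the assumption that $\delta_S\sim_j\delta'_S$ for all $S$, by induction on $j$. For $j=k$ the assumption always holds. For $j=0$ it says that $[\delta,\pi]$ is itself simple.

Let $j=i+1$. For each $S$ choose a permutation $\rho_S$ with $\delta_S\circ\rho_S^{-1}\sim_i\delta'_S$. One exists, namely $\pi_S$. Make the choice depend only on the two maps $A\to Q/E_i$ induced by $\delta_S$ and $\delta'_S$. Then $\rho$ is definable and $E_{i+1}$-invariant. Moreover,
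$$\delta_S\circ\rho_S^{-1}\sim_i\delta'_S\sim_{i+1}\delta_S,$$
so $[\delta,\rho]$ is simple.

We check that the chain is also a layering of $\delta^\rho$. Suppose $S\sim_{l+1}S'$. If $l<i$, then $\rho_S=\rho_{S'}$ and $\delta_S\sim_l\delta_{S'}$. If $l\ge i$, then $\delta^\rho$ agrees with $\delta'$ modulo $E_l$. In both cases $\delta^\rho_S\sim_l\delta^\rho_{S'}$.

The induction hypothesis now applies to $[\delta^\rho,\pi\rho^{-1}]$. By (1), $[\delta,\pi]=[\delta^\rho,\pi\rho^{-1}]\circ[\delta,\rho]$. ∎

**Proposition 8.** *Every simple relabelling is tame over $X\cup\{z\}$, for any atom $z\notin X$.*

*Proof.* Let $[\delta,\rho]$ be simple, with layering $E_0,\dots,E_k$ and index $j$. For distinct labels $a,b$, put
$$U_i^{ab}=\{S\mid\delta_S(a)\sim_i\delta_S(b)\},$$
and let $f_i$ express $S_w\in U_i^{ab}$. These sets increase with $i$, and $f_k\equiv\top$. For $i<k$, the set $U_i^{ab}$ is $E_{i+1}$-invariant.

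Suppose we exchange $a$ and $b$ at some points that satisfy $f_i$. By Proposition 3(2), the run is unchanged modulo $E_i$. Thus the formula expressing $S_w\in V$ is stable under $f_i$ whenever $V\subseteq U_i^{ab}$ is definable and $E_i$-invariant. In particular, $f_{i-1}$ is stable under $f_i$. Applying Proposition 2 along $f_k,f_{k-1},\dots,f_j$, and then once more, gives the following.

**Claim.** *If $V\subseteq U_j^{ab}$ is definable and $E_j$-invariant, then exchanging $a$ and $b$ at the points with $S_w\in V$ is tame over $X\cup\{z\}$.*

Partition $TQ$ according to $\rho_S$ and the map $A\to Q/E_j$ induced by $\delta_S$. There are finitely many pieces, each definable and $E_j$-invariant. On a piece $V$, the permutation $\rho_S$ is constant and preserves every fibre of the induced map. It is therefore a product of transpositions $(a\ b)$ with $V\subseteq U_j^{ab}$.

Perform the corresponding exchanges, piece by piece. None changes the run modulo $E_j$, so none changes the piece containing any $S_w$. Their product is therefore $[\delta,\rho]$, and each is tame by the claim. ∎

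We can now assemble the main result.

**Theorem 1.** *In a rank-1 logic, every invertible substitution over $X$ is a product of guarded phase shifts over $X\cup\{z\}$, where $z$ is any atom outside $X$.*

*Proof.* Write the substitution as $[\delta,\pi]$ by Proposition 4. Proposition 6 gives parallel automata $\delta=\varepsilon^0,\dots,\varepsilon^{m+1}=\delta^\pi$, where consecutive members have a common layering. For $j<m$, choose a definable $\pi^j$ with $\varepsilon^{j+1}=(\varepsilon^j)^{\pi^j}$. Define $\pi^m$ by $\pi^m\cdots\pi^0=\pi$. Then also $\varepsilon^{m+1}=(\varepsilon^m)^{\pi^m}$, and by (1),
$$[\delta,\pi]=[\varepsilon^m,\pi^m]\circ\dots\circ[\varepsilon^0,\pi^0].$$
Each factor is tame over $X\cup\{z\}$ by Propositions 7 and 8. ∎

**Corollary 1.** *The conclusion of Theorem 1 holds for **KT**, the logic of reflexive frames.*

*Proof.* Obtain $\sigma^+$ from $\sigma$ by recursively replacing $\Diamond\psi$ with $\psi\vee\Diamond\psi$. Then $\sigma^+$ acts on any Kripke frame as $\sigma$ acts on its reflexive closure. If $\sigma$ is invertible in **KT**, it follows that $\sigma^+$ is invertible in **K**. Factor $\sigma^+$ by Theorem 1. On reflexive frames, $\sigma^+$ and $\sigma$ coincide. ∎

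**Corollary 2.** *Let $\sigma$ be a reversible one-sided cellular automaton with $n$ binary tracks, extended by the identity on one more binary track. Then $\sigma$ is a composition of cellular automata, each of which adds to one track, modulo 2, a local function of the other tracks.*

*Proof.* Take $TW=W$, with a single operator "next". Up to equivalence, formulas are the Boolean functions of finitely many positions in a sequence of labels. Substitutions are therefore the one-sided cellular automata. ∎

For bounded branching we can also simplify the guards. The Boolean part of the next proof is standard [6, 19].

**Theorem 2.** *Let $k\ge1$ and $2^c>k$. In $\mathbf{KAlt}_k$, every invertible substitution is, using finitely many spare atoms, a product of substitutions of the forms*
$$e(p,\top),\qquad e(p,q\wedge r),\qquad e(p,\Diamond(q_1\wedge\dots\wedge q_c)),$$
*where the atoms displayed in each are distinct.*

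*Proof.* Let $H$ be the group they generate. Call $f$ *available* if $e(p,f)\in H$ for one atom $p$ not in $f$. By renaming, this then holds for every such $p$. By Theorem 1, it suffices to show that all formulas are available.

Available formulas are closed under equivalence and $\oplus$. If $f$ and $g$ are available and $q$ is not in $f$, then $g[q:=q\oplus f]$ is available. To see this, take a fresh $p$ and conjugate $e(p,g)$ by $e(q,f)$.

Atoms are available, since $q\equiv(q\wedge r)\oplus(q\wedge(r\oplus\top))$. Negation is addition of $\top$. For conjunction, take fresh $q,r$ and use
$$f\wedge g\equiv((q\oplus f)\wedge(r\oplus g))\oplus((q\oplus f)\wedge r)\oplus(q\wedge(r\oplus g))\oplus(q\wedge r).$$

Finally, let $f$ be available and take fresh $q_1,\dots,q_c$. For $s,t\in\{\bot,\top\}^c$, the formula
$$D_{s,t}=\Diamond\bigwedge_i\big((q_i\oplus(s_i\wedge f))\leftrightarrow t_i\big)$$
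is available, by substituting into the third generator. Write $0=(\bot,\dots,\bot)$. We claim that
$$\Diamond f\equiv\bigvee_{s,t}(D_{s,t}\wedge\neg D_{0,t}).$$
If no successor satisfies $f$, then $D_{s,t}$ and $D_{0,t}$ agree. If a successor $v$ satisfies $f$, choose a value $t$ that $(q_1,\dots,q_c)$ takes at no successor. This is possible because $2^c>k$. Let $s$ be the difference between $t$ and the value at $v$. Then $D_{s,t}\wedge\neg D_{0,t}$ holds. ∎

## 6 Provability Logic

In this section we fix any class of transitive, conversely well-founded Kripke frames. The class of all such frames gives **GL**. Formulas are written with $\Diamond$ as the only operator.

There are new invertible substitutions here. For instance, $p\mapsto p\oplus\Box p$ adds one to the binary number written along a finite chain. It is not invertible in **K**, since it is constant on a reflexive point. Proposition 2 still applies, but we need another source of stable guards.

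**Definition 9 (Positive guard).** A *positive guard* is a formula $P(\Diamond\psi_1,\dots,\Diamond\psi_m)$, where $P$ is built with $\top,\bot,\wedge,\vee$ and the $\psi_j$ are arbitrary.

Given a finite set $\Delta$ of formulas of the form $\Diamond\eta$, let $s(w)$ be the set of its members true at $w$. For $t\subseteq\Delta$, define the positive guards
$$R_t=\bigwedge t,\qquad R_t^+=R_t\wedge\bigvee(\Delta\setminus t).$$
Thus $R_t\wedge\neg R_t^+$ expresses $s(w)=t$. We always list the subsets of $\Delta$ in order of nonincreasing size.

**Proposition 9.** *Let $F$ be a positive guard. If a labelling is changed only at points satisfying $F$, then the truth set of $F$ is unchanged, and no formula changes its value outside that set. In particular, changes confined to points whose $s(w)$ is listed before $t$ leave the set $\{w\mid s(w)=t\}$ unchanged.*

*Proof.* By transitivity, $F$ passes from a point to its predecessors. So the points where $F$ fails are closed under successors, and no truth value changes there.

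Let $w$ satisfy $F$. By converse well-foundedness there is a point $w'$, equal to $w$ or a successor of it, that satisfies $F$ and has no successor satisfying $F$. The value of $F$ at $w'$ depends only on truth values at its successors. Hence $F$ remains true at $w'$, and therefore at $w$.

For the last statement, take for $F$ the disjunction of all $R_{t'}$ with $t'$ listed before $t$. It holds exactly where $s(w)$ is listed before $t$. ∎

Fix distinct labels $a,b\in A$ and an atom $z\notin X$.

**Proposition 10.** *Let $R$ be a positive guard over $X$ such that $\mathrm{ex}(R\wedge z)$ is stably tame. Let $F=R\wedge P(\Diamond\psi_1,\dots,\Diamond\psi_m)$ be a positive guard over $X$. Suppose each $\psi_j$ is a Boolean combination of atoms and of formulas whose truth sets are unchanged by exchanges at points satisfying $R$. Then $\mathrm{ex}(F\wedge z)$ is stably tame.*

*Proof.* Take enough fresh atoms to have more than $m$ truth assignments to them. Call these assignments *colours*, order them, and use $c$ also for the formula saying that a point has colour $c$. Define
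$$\begin{aligned}
f_c&=R\wedge c\wedge P\big(\Diamond(\psi_1\wedge\neg c),\dots,\Diamond(\psi_m\wedge\neg c)\big),\\
h_c&=F\wedge P\big(\Diamond(\psi_1\wedge\neg F\wedge\neg c),\dots,\Diamond(\psi_m\wedge\neg F\wedge\neg c)\big),\\
g_c&=h_c\wedge\bigwedge_{c'<c}\neg h_{c'}.
\end{aligned}$$

Every point $w$ satisfying $F$ satisfies some $h_c$. Indeed, take $w'$ as in the preceding proof, and choose a witness for each $\Diamond\psi_j$ true at $w'$. These witnesses are successors of $w$ and falsify $F$. There are at most $m$ of them, so some colour $c$ occurs at none. Hence the $g_c$ partition the truth set of $F$. By Proposition 9, their truth sets are unaffected by changes of labels or colours at points satisfying $F$.

In the sequence
$$R,\qquad R\wedge c,\qquad f_c,\qquad g_c\wedge c,$$
the first formula is stable under itself and each other formula is stable under its predecessor. For $R$ and $R\wedge c$ this is Proposition 9. For $f_c$, exchanges at points satisfying $R\wedge c$ do not change any $\psi_j$ at a point of another colour. For the last formula, use $g_c\wedge c\models f_c\models F$ and the previous paragraph.

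By Proposition 2, $\mathrm{ex}(g_c\wedge c\wedge z)$ is stably tame. Given another colour $c'$, conjugate it by $e(y,F)$ for each colour atom $y$ on which $c$ and $c'$ differ. This gives $\mathrm{ex}(g_c\wedge c'\wedge z)$. The product over all pairs $(c,c')$ is $\mathrm{ex}(F\wedge z)$. ∎

**Proposition 11.** *For every positive guard $F$ over $X$, both $\mathrm{ex}(F\wedge z)$ and $\mathrm{ex}(F)$ are stably tame.*

*Proof.* By Propositions 2 and 9, it suffices to treat $\mathrm{ex}(F\wedge z)$. We use induction on the modal depth of $F$. At depth zero, $F$ is equivalent to $\top$ or $\bot$, and Proposition 2(1) suffices.

Let $F=P(\Diamond\psi_1,\dots,\Diamond\psi_m)$, and let $\Delta$ consist of the subformulas of the $\psi_j$ that begin with $\Diamond$. The induction hypothesis applies to all $R_t$ and $R_t^+$. Let $\psi_j^t$ be the propositional formula obtained from $\psi_j$ by evaluating its outermost diamonds according to $t$. Put
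$$\theta_j=(\neg R_t\wedge\psi_j)\vee(R_t\wedge\psi_j^t),\qquad D_t=P(\Diamond\theta_1,\dots,\Diamond\theta_m).$$
The truth sets of $R_t$ and $\neg R_t\wedge\psi_j$ are unchanged by exchanges at points satisfying $R_t$. Proposition 10 therefore applies to both $R_t\wedge D_t$ and $R_t^+\wedge D_t$.

If $s(w)=t$, then every successor $v$ of $w$ has $s(v)\subseteq t$. So $\theta_j$ and $\psi_j$ agree at $v$, and $D_t$ and $F$ agree at $w$. Now perform $\mathrm{ex}(R_t^+\wedge D_t\wedge z)$ and then $\mathrm{ex}(R_t\wedge D_t\wedge z)$. By Proposition 9, the first does not change the guard of the second. The result is the exchange at exactly those points where $s(w)=t$ and $F\wedge z$ holds.

Perform these exchanges for all $t$ in the listed order. By Proposition 9, when $t$ is reached, the truth set of $F$ and the set $\{w\mid s(w)=t\}$ are still the original ones. The product is $\mathrm{ex}(F\wedge z)$. ∎

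**Theorem 3.** *In the logic of any class of transitive, conversely well-founded frames, and in particular in **GL**, every invertible substitution is stably tame.*

*Proof.* Let $\Delta$ consist of the subformulas of the $\sigma(p)$ that begin with $\Diamond$. There are maps $\pi_t:A\to A$ with $\sigma x(w)=\pi_{s(w)}(x(w))$.

Suppose $s(w)=t$ in some model. Changing only the label of $w$ changes neither $s(w)$ nor the values of $\sigma x$ at successors of $w$. The inverse of $\sigma$ recovers $x(w)$ from these values and $\sigma x(w)$. Hence $\pi_t$ is a permutation. If $t$ never occurs, take $\pi_t$ to be the identity.

By Proposition 9, we obtain $\sigma$ by going through the sets $t$ in order and applying $\pi_t$ where $s(w)=t$. Each such step amounts to applying $\pi_t^{-1}$ where $R_t^+$ holds, and then $\pi_t$ where $R_t$ holds. Writing the permutations as products of transpositions reduces these operations to exchanges under positive guards. Proposition 11 completes the proof. ∎

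## 7 Limits of Decomposition

We first show that in **K** the spare atom cannot be removed, and that Theorem 2 has no counterpart.

**Theorem 4.** *In **K** the following hold.*

1. *For every nonempty $X$, some invertible substitution over $X$ is not tame over $X$.*
2. *For every $d\ge0$, the guarded phase shift $e(q,\Diamond\Box^dp)$ is not in the group generated by the invertible substitutions of modal depth at most $d$, over any number of atoms.*

*Proof.* In both parts we use a finite frame with two distinguished roots $u,u'$. The other points are divided into *blocks*. The points in a block have the same successors, and each block has as many points as there are labels. Call a labelling *balanced* if it is bijective on every block and gives $u$ and $u'$ the same label.

Invertible substitutions preserve bijectivity on blocks. Indeed, if two points of a block have the same label under $\sigma x$, they satisfy the same formulas under $\sigma x$. Applying the inverse shows that they have the same label under $x$.

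(1) Choose $p\in X$, and let $\sigma$ fix the other atoms and send
$$p\mapsto p\oplus\Big(\Box\Box\bot\wedge\bigwedge_{a\in A}\Diamond\chi_a\Big).$$
The guard is false at dead ends and depends only on their labels. Hence $\sigma$ is an involution.

Take one block of dead ends. Let $u$ see all of them, and let $u'$ see all but one. If we forget one atom in a balanced labelling, every remaining label occurs twice in the block. So $u$ and $u'$ become bisimilar. It follows that every guarded phase shift over $X$ preserves balance. But $\sigma$ changes the label of $u$ and not that of $u'$.

(2) Consider a proposed factorization. Let $B$ be the set of labels over all atoms involved. By adding atoms, assume that $|B|=2b$ with $b\ge4$. Form disjoint levels
$$W_0=B,\qquad W_{i+1}=B\times\{S\subseteq W_i\mid S\ne\emptyset\}\quad(i<d).$$
Points of $W_0$ are dead ends, and $(c,S)$ sees the members of $S$. The blocks are $W_0$ and the sets $B\times\{S\}$. Let $x_0$ be a balanced labelling that gives $c$ and $(c,S)$ the label $c$. Let $N$ be the set of points in $W_d$ that satisfy $\Box^dp$ under $x_0$. The root $u$ sees $W_d$, and $u'$ sees $W_d\setminus N$. Then $e(q,\Diamond\Box^dp)$ sends $x_0$ to a labelling that is not balanced.

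Define
$$n_0=b,\quad n_{i+1}=2b(2^{n_i}-1),\qquad m_0=2b,\quad m_{i+1}=2^{m_i}-1.$$
We have $|N|=n_d$. Also $m_i\ge2n_i$ by induction. Indeed, $2^{n_i}+1\ge2^b+1\ge4b$, so
$$m_{i+1}\ge(2^{n_i}+1)(2^{n_i}-1)\ge2n_{i+1}.$$

Take any balanced labelling, and divide $W_i$ into classes of $(i-1)$-bisimilar points, with $W_0$ forming one class. We show by induction that each class in $W_i$ has at least $m_i$ members. Let $w\in W_{i+1}$ have successor set $S$, and choose a class $C$ meeting $S$. Replace $S\cap C$ by any nonempty subset of $C$. The block over the resulting set contains a point with the label of $w$, and this point is $i$-bisimilar to $w$. This gives at least $2^{m_i}-1$ points.

Since $m_d>|N|$, every class in $W_d$ meets $W_d\setminus N$. Hence $u$ and $u'$ are $d$-bisimilar. Every invertible substitution of depth at most $d$ therefore maps the finite set of balanced labellings into itself, and thus onto itself. The same is true of the group these substitutions generate, which is a contradiction. ∎

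We now extend **K** with the universal modality $\mathsf A$, or with nominals and the operators $@_i$. Nominals are treated as part of the frame, so substitutions leave them fixed. The obstruction is the gyration number of Boyle and Krieger [10].

**Theorem 5.** *In **K** with the universal modality, and in $\mathcal H(@)$, there is for every odd prime $k$ an invertible substitution of order $k$ that is not a product of involutions over any number of atoms. In particular, it is not stably tame.*

*Proof.* Choose $X$ with distinct labels $a_j$, $j\in\mathbb Z_k$. Let $\kappa$ send $a_j$ to $a_{j+1}$ and fix the other labels. Put
$$\eta=\bigvee_j(\chi_{a_j}\wedge\Box\chi_{a_{j+1}}),$$
and let $\theta$ be $\mathsf A\Box\eta$ or $@_i\Box\eta$, according to the language. Let $\sigma$ apply $\kappa$ wherever $\theta$ holds. The formula $\theta$ has the same value at all points, and applying $\kappa$ everywhere preserves the truth set of $\eta$. Hence $\sigma^k$ is the identity.

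Consider the cycle $\mathbb Z_k$, where $j$ sees $j+1$, together with a root that sees the whole cycle. All nominals name the root. In this frame, $\theta$ holds iff the $X$-labels along the cycle are a rotation of $a_0,\dots,a_{k-1}$.

Fix a finite $Y\supseteq X$. Let $\rho$ rotate labellings over $Y$, so that $\rho x(j)=x(j+1)$ and the root keeps its label. Every substitution commutes with $\rho$, since rotation is an automorphism of the frame. As $k$ is prime, the labellings not fixed by $\rho$ fall into orbits of size $k$. Choose representatives $x_1,\dots,x_m$. In each orbit satisfying $\theta$, choose the member with $X$-label $a_j$ at $j$.

An invertible substitution $\tau$ over $Y$ permutes these orbits. Write $\tau x_l=\rho^{d_l}x_{l'}$ and put
$$g(\tau)=\sum_ld_l\in\mathbb Z_k.$$
Since $l\mapsto l'$ is a permutation, $g$ is a homomorphism. As $k$ is odd, it vanishes on involutions.

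For $\sigma$ we have $d_l=1$ if $x_l$ satisfies $\theta$, and $d_l=0$ otherwise. There are $2^{|Y|+k|Y\setminus X|}$ representatives of the first kind. This number is not divisible by $k$, so $g(\sigma)\ne0$. ∎

## 8 Conclusions and Further Work

For rank-1 logics, **KT** and **GL**, we have described all invertible substitutions that move finitely many atoms. With an infinite supply of atoms, they are exactly the products of guarded phase shifts. A guarded phase shift is invertible whatever the modal operators mean. So every such substitution is equivalent, in its logic, to one whose invertibility needs no modal axiom. The operators $\mathsf A$ and $@$, which lie outside the scope of the layered symmetries of [1], also produce substitutions that escape this description.

Our results concern the symmetries of a logic as a whole. If $\sigma$ preserves a particular formula, its factors need not preserve that formula. We also give no polynomial bound on the size of a factorization. Both questions matter for use in a prover.

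We leave open whether stable tameness holds for **K4**, **S4** and tense logic, and whether it holds for every class of frames closed under unravelling. We also do not know whether one spare atom suffices for **GL**.
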